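# The worst-case backward error of QR iterations in the LFR format for unitary plus low rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bevilacqua, Del Corso and Gemignani store a unitary plus rank $k$ Hessenberg matrix $A$ in a factored form, called $LFR$, and perform a QR step on it in $O(nk)$ operations. We show that for $k\ge2$ the computed Schur form need not have backward error $O(\varepsilon\|A\|)$, and we determine how far a better choice of the low rank generators can help. With generators of $m$ columns, $k\le m\le n$, a step costs $O(nm)$ operations. The best error that can be guaranteed for all shifts is then
$$\varepsilon\|A\|^{1+1/q},\qquad q=\lfloor (m-1)/(k-1)\rfloor,$$
up to factors depending on $n$ and on the number of steps. The lower bound holds for certain normal matrices and for every choice of generators, under worst-case shifts and rounding errors, as $\varepsilon\to0$. The upper bound is attained by explicit generators. It assumes accurate turnovers, a correctly rounded initial representation and small $\varepsilon\|A\|$. We also give floating point matrices, with $k=m=2$, on which a well conditioned eigenvalue is computed with error at least $\varepsilon\|A\|^2/100$ when the iteration is driven by the stored rotations.

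## 1 Introduction

Low rank corrections of unitary matrices include the companion and block companion matrices, and fast QR methods for them have been studied for about twenty years [6, 7]. The rank one case is well understood. In [1] a companion matrix is stored by means of $O(n)$ Givens rotations. In [2] the backward error is shown to be linear in the norm, provided that the turnover operation preserves products of sines to high relative accuracy.

Two algorithms with $O(nk)$ operations per step are available for corrections of rank $k$. The one in [3] treats block companion pencils as products of unitary plus rank one factors. Its error bound is quadratic in the norm, and this dependence is removed by scaling the pencil. The one in [4], complemented by the Hessenberg reduction in [5], applies to a general Hessenberg matrix $A=U+XY^H$, with $U$ unitary, where such a scaling is not available. A bordered version of $A$ is written as $LFR$, where $L$ and $R$ are products of rotations and $F$ carries the correction. It is stated in [4] that an explicit update of the correction lowers the backward error from $O(\varepsilon\|A\|^2)$ to $O(\varepsilon\|A\|)$, where $\varepsilon$ is the unit roundoff.

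The estimate in [4] concerns the *product* of the computed factors, which stays close to a matrix unitarily similar to the input. Convergence, however, is tested only on the rotations in $F$. In floating point arithmetic the product need not be triangular when the test succeeds. The eigenvalues are read from its diagonal, and the discarded lower triangle is not estimated in [4].

In this paper we find the worst-case size of the resulting error. The generators $U,X,Y$ are not unique, and $X,Y$ may have any number $m$ of columns between $k$ and $n$, at the cost of $O(nm)$ operations per step. We therefore look for the best result over all generators. For $k\ge 2$ and $q=\lfloor (m-1)/(k-1)\rfloor$, our results are the following.

1. *A lower bound* (Theorem 4). Let $A$ be normal, with $k$ eigenvalues of modulus $M>1$ and the others of modulus one. For all generators with $m$ columns and all small $\varepsilon$, there are shifts and rounding errors that give a Schur form with backward error at least $\varepsilon(M^{1+1/q}/5-M)$. It makes no difference whether the correction is stored explicitly.

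2. *A matching upper bound* (Corollary 1). Every nonsingular, unreduced, unitary plus rank $k$ Hessenberg matrix has generators with $m$ columns for which the error of the iteration is $O(\varepsilon(1+\|A\|)^{1+1/q})$ times the number of operations. This assumes the accurate turnover of [2], a correctly rounded initial representation and small $\varepsilon\|A\|$.

3. *An example in actual floating point arithmetic* (Theorem 5). For $k=m=2$ we give three matrices such that, for one of them, the computed eigenvalues have backward error at least $\varepsilon\|A\|^2/1400$. This holds for every deterministic shift strategy, Wilkinson's included, as long as the entries it uses are recovered from the rotations.

Thus the exponent of $\|A\|$ is $2$ for $k\le m\le 2k-2$, it drops to $3/2$ at $m=2k-1$ and to $4/3$ at $m=3k-2$, and it never reaches $1$.

We borrow the splitting into rank one triangular factors from [3], and the role of the products of sines from [2]. Instability caused by generators is known for structured linear systems [9], and the rounding effect in Theorem 5 is related to the loss of row-wise accuracy in unpivoted QR factorization [8]. We know of no earlier lower bound for the error in the $LFR$ format, and of no earlier use of redundant generators to reduce it.

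Section 2 collects three lemmas. Section 3 describes the representation and introduces a growth factor. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 contains the example and Section 7 some conclusions.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Real eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are listed in decreasing order. The strictly lower triangular part of a matrix is $\operatorname{low}(\cdot)$ and its off-diagonal part is $\operatorname{off}(\cdot)$.

**Lemma 1.** *Let*
$$\mathcal L=\begin{bmatrix}u&B\\ \nu&v^H\end{bmatrix},\qquad B\in\mathbb C^{n\times n},\quad \nu>0,$$
*be unitary, and set $x=-u/\nu$ and $C=B+xv^H$. Then*
$$[I,\ x]\,\mathcal L=[0,\ C],\qquad C=B^{-H},\qquad x=Cv,\qquad v^H/\nu=-u^HC .$$

*Proof.* The first identity is immediate. Multiplying it by $\mathcal L^H$ gives $[I,\ x]=C\,[B^H,\ v]$, which yields the next two. The last one follows from the orthogonality relation $\nu u^H+v^HB^H=0$. ∎

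We denote this matrix $C$ by $C(\mathcal L)$. Its norm can be large, but it behaves well under perturbations that are small relative to $\nu$ in the corner entry.

**Lemma 2.** *Let $\mathcal L,\mathcal L'$ be as in Lemma 1, with $\|\mathcal L'-\mathcal L\|\le\delta$ and $\nu'=\nu(1+\theta)$, where $|\theta|\le\delta\le1/2$. Then*
$$C(\mathcal L')=(I+E)\,C(\mathcal L)\,(I+E'),\qquad \|E\|\le2\delta,\quad\|E'\|\le5\delta .$$

*Proof.* By Lemma 1,
$$\begin{aligned}C'-C&=(B'-B)-(u'-u)\frac{v'^H}{\nu'}+x\Big(\frac{v'}{1+\theta}-v\Big)^H\\&=CB^H(B'-B)+(u'-u)u'^HC'+Cv\Big(\frac{v'}{1+\theta}-v\Big)^H .\end{aligned}$$
Hence $\big(I-(u'-u)u'^H\big)C'=C(I+E')$, with $\|E'\|\le\delta+2\delta/(1-\delta)\le5\delta$. The factor on the left is within $\delta$ of the identity, so its inverse is within $2\delta$ of the identity. ∎

For a positive definite matrix $H$ and a vector $p\neq0$, define the oblique projector
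$$\Pi(H,p)=\frac{Hpp^H}{p^HHp}.$$

**Lemma 3.** *Let $\varphi$ be a seminorm on $\mathbb C^{n\times n}$ and let $f,g$ be unit vectors. There is a unit vector $p$ such that*
$$\varphi(\Pi(H,p))\ge\tfrac12\,\varphi(H^{1/2}fg^HH^{-1/2}).$$

*Proof.* We have
$$fg^H=\tfrac14\sum_{\zeta^4=1}\zeta\,(f+\zeta g)(f+\zeta g)^H,\qquad \tfrac14\sum_{\zeta^4=1}\|f+\zeta g\|^2=2 .$$
So $fg^H$ is a combination of matrices $hh^H$, $\|h\|=1$, whose coefficients have moduli summing to $2$. Since $H^{1/2}hh^HH^{-1/2}=\Pi(H,H^{-1/2}h)$, the triangle inequality gives the claim. ∎

## 3 Representation

Throughout, $A\in\mathbb C^{n\times n}$ is nonsingular, upper Hessenberg and *proper*, that is, its subdiagonal entries are nonzero.

**Definition 1.** A triple $(U,X,Y)$ is a system of *generators of width $m$* for $A$ if $A=U+XY^H$, where $U$ is unitary, $X,Y\in\mathbb C^{n\times m}$ and $Y^HY=I_m$.

The orthonormality of $Y$ is the normalization used in [4]. We recall the construction given there in Sections 3 and 4. Put $N=n+m$, $W=AY=X+UY$, and
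$$\hat U=\begin{bmatrix}U-UYY^H&UY\\Y^H&0\end{bmatrix},\qquad \hat X=\begin{bmatrix}W\\-I_m\end{bmatrix},\qquad\hat Y=\begin{bmatrix}Y\\0\end{bmatrix}.$$
The matrix $\hat U$ is unitary, and $A$ is the leading block of $\hat A=\hat U+\hat X\hat Y^H$. The matrix $\hat X$ has full rank whatever the rank of $X$. Its Givens QR factorization is $\hat X=LT$, where $T$ is $N\times m$ upper triangular and
$$L=L_1\cdots L_m,\qquad L_j=I_{j-1}\oplus\mathcal L_j\oplus I_{m-j}.$$
Each $\mathcal L_j$ is a *chain*, that is, a product $G_n\cdots G_1$ of order $n+1$ in which $G_i$ acts on the coordinates $i,i+1$ as
$$\begin{bmatrix}c_i&-s_i\\s_i&\bar c_i\end{bmatrix},\qquad s_i>0 .$$
A chain is lower Hessenberg, and its lower left entry is $\nu=s_1\cdots s_n$.

The unitary matrix $V=L^H\hat U$ is factored as $V=QR$. Here $Q=I_m\oplus\hat Q$, with $\hat Q$ unitary Hessenberg, and $R$ is unitary with $m$ subdiagonals. With $Z=R\hat Y$ one obtains the $LFR$ form
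$$\hat A=L\,(Q+TZ^H)\,R. \tag{1}$$
The factors $L,Q,R$ are stored as products of rotations and unimodular diagonal factors. The next theorem expresses $A$ through these factors alone.

**Theorem 1.** *Let $w_1,\dots,w_m$ be the columns of $W$. For $0\le j\le m$ set*
$$K_j=C(\mathcal L_1)\cdots C(\mathcal L_j),\qquad H_j=I+w_1w_1^H+\dots+w_jw_j^H .$$
*Then $K_j$ is upper triangular, $K_jK_j^H=H_j$, and*
$$A=K_mV_{21},\qquad V_{21}=V(m+1:N,\,1:n). \tag{2}$$

*Proof.* The block $B$ of a chain is lower triangular, so $C(\mathcal L_j)$ is upper triangular. Let $x_j$ be the vector that Lemma 1 associates with $\mathcal L_j$. Put $w'_j=K_{j-1}x_j$ and $W'=[w'_1,\dots,w'_m]$. Then
$$[K_{j-1},\ w_j']\,\mathcal L_j=[0,\ K_j].$$
This gives $K_jK_j^H=K_{j-1}K_{j-1}^H+w_j'w_j'^H$ and, by induction, $[I,\ W']L=[0_{n,m},\ K_m]$. The last $n$ rows of $T$ vanish, so
$$W-W'=[I,\ W']\hat X=[0,\ K_m]\,T=0.$$
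Finally, the first $n$ columns of $[I,\ W]\hat U=[0,\ K_m]V$ are $U-UYY^H+WY^H=A$. ∎

For arbitrary stored factors of the above shapes, we call $K_mV_{21}$ the *encoded matrix*. It is the product of an upper triangular matrix, of $\hat Q$, and of the upper triangular matrix $R(m+1:N,1:n)$. Hence it is always Hessenberg, and it is triangular when $Q$ is diagonal. After rounding, the explicit product (1) need not have these properties.

A QR step of [4] passes rotations through the factors by *turnovers*, which refactor a product $G_iG_{i+1}G_i'$ in the opposite pattern, and absorbs them in $Q$ by *fusions*. It takes $O(nm)$ operations. In exact arithmetic any sequence of steps has the effect
$$\mathcal L_j\mapsto(P_{j-1}^H\oplus1)\,\mathcal L_j\,(1\oplus P_j),\qquad V\mapsto(I_m\oplus P_m^H)\,V\,(P_0\oplus I_m). \tag{3}$$
Here $P=P_0$ is the accumulated similarity, and for $j\ge1$ the unitary matrix $P_j$ collects the rotations that enter or leave the $j$-th chain on its right.

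Under (3), $C(\mathcal L_j)$ becomes $P_{j-1}^HC(\mathcal L_j)P_j$. Therefore $A$ becomes $P^HAP$ and $H_j$ becomes $P^HH_jP$. In particular the following quantity does not change.

**Definition 2.** The *growth factor* of the generators is
$$\Gamma=\max_{0\le j\le m}\|K_j\|\,\|K_j^{-1}K_m\|=\max_{0\le j\le m}\big(\lambda_1(H_j)\,\lambda_1(H_j^{-1}H_m)\big)^{1/2}.$$

Put $\alpha=(1+\|A\|^2)^{1/2}$. Since $I=H_0\preceq H_1\preceq\dots\preceq H_m\preceq\alpha^2I$, we have
$$\|K_j^{-1}\|\le1,\qquad\|K_0\|\le\dots\le\|K_m\|\le\alpha,\qquad \|K_m\|\le\Gamma\le\alpha^2. \tag{4}$$

We measure the quality of a completed run by
$$\operatorname{res}(P)=\|\operatorname{low}(P^HAP)\|_F .$$
This is the least $\|\Delta\|_F$ for which $P^H(A+\Delta)P$ is upper triangular. It bounds from below the backward error of the computed Schur form, whether the triangular factor is taken from (1), from (2), or from any other formula.

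## 4 Backward error analysis

A stored rotation is identified with its exactly unitary normalization. We call a run *admissible*, with constant $c$, if the following hold.

- **(a)** It starts from the exact representation, with an error of norm at most $c\varepsilon$ in each rotation or diagonal factor, and a relative error at most $c\varepsilon$ in each sine of $L$.
- **(b)** Each turnover, fusion, phase update and deflation perturbs the unitary factor in which it occurs by at most $c\varepsilon$ in norm.
- **(c)** Each operation on a chain changes the product of its sines by a relative amount at most $c\varepsilon$.

An exact turnover preserves the product of the sines [2, Theorem 5.2]. A floating point turnover that is normwise stable and preserves this product to high relative accuracy is given in [2, Section 5.1]. Condition (b) allows any deflation threshold of order $\varepsilon$ or smaller for the sines of $Q$. We denote by $\omega$ the number of stored elementary factors plus the number of operations in (b).

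### 4.1 A bound in terms of the growth factor

**Theorem 2.** *Consider an admissible run with $32\,c\,\omega\varepsilon\alpha\le1$. The final encoded matrix equals $P^H(A+\Delta)P$, where*
$$\|\Delta\|\le34\,c\,\omega\,\varepsilon\,\Gamma .$$
*If the run ends with $Q$ diagonal, then $\operatorname{res}(P)\le\sqrt n\,\|\Delta\|$.*

*Proof.* Put $\delta=2c\omega\varepsilon$, so that $16\alpha\delta\le1$. Unitary transformations preserve the norms of the local errors. Hence the final factors are obtained by applying (3) to unitary matrices $\mathcal L_j'$ and $V'$ with
$$\|V'-V\|\le\delta,\qquad\|\mathcal L'_j-\mathcal L_j\|\le c\,\omega_j\varepsilon,$$
where $\omega_j$ counts the rotations and operations belonging to the $j$-th chain.

The map (3) does not alter the lower left entry. By (a) and (c), this entry of $\mathcal L_j'$ has relative error at most $(1+c\varepsilon)^{\omega_j}-1\le2c\omega_j\varepsilon$. So Lemma 2 applies with $\delta_j=2c\omega_j\varepsilon$, and $\sum_j\delta_j\le\delta$. Merging adjacent factors, we obtain
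$$K':=C(\mathcal L'_1)\cdots C(\mathcal L'_m)=(I+\Theta_0)\,C(\mathcal L_1)\,(I+\Theta_1)\cdots C(\mathcal L_m)\,(I+\Theta_m),$$
with $\sum_j\|\Theta_j\|\le7\delta+10\delta^2\le8\delta$.

The difference $K'-K_m$ is the sum, over $r\ge1$ and $j_1<\dots<j_r$, of the terms
$$K_{j_1}\Theta_{j_1}(K_{j_1}^{-1}K_{j_2})\,\Theta_{j_2}\cdots\Theta_{j_r}(K_{j_r}^{-1}K_m).$$
By (4), $\|K_{j_1}\|\le\|K_{j_r}\|$, so the norms of the two outer factors have product at most $\Gamma$. Each inner quotient has norm at most $\alpha$. Therefore
$$\|K'-K_m\|\le\Gamma\sum_{r\ge1}\alpha^{r-1}(8\delta)^r\le16\,\delta\,\Gamma .$$
The final encoded matrix is $P^HK'V'_{21}P$, and $\|V'_{21}\|\le1$. Thus $\Delta=K'V'_{21}-K_mV_{21}$ has norm at most $16\delta\Gamma+\delta\|K_m\|\le17\delta\Gamma$. If $Q$ is diagonal, the encoded matrix is triangular, which gives the last assertion. ∎

For $m=1$ we have $\Gamma\le\alpha$ and the error is linear in the norm, as found in [2] for companion matrices. For $m=2$ and $W=M[e_1,e_2]$ we have instead $\Gamma=1+M^2$.

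### 4.2 Choice of the generators

The growth factor is large when $H_j$ has reached its final size in one direction and is still small in another. Redundant columns let all directions grow at nearly the same pace. For instance, the three columns $M^{1/2}e_1$, $Me_2$, $Me_1$ give a growth factor of order $M^{3/2}$.

**Theorem 3.** *Let $A$ be a unitary matrix plus a matrix of rank at most $k$. Let $2\le k\le m\le n$ and $q=\lfloor(m-1)/(k-1)\rfloor$. Then $A$ has generators of width $m$ with $\Gamma\le6\,\alpha^{1+1/q}$.*

*Proof.* Let $U$ be unitary with $\operatorname{rank}(A-U)\le k$. Choose $Y$ with $m$ orthonormal columns whose span contains the range of $(A-U)^H$, and put $X=(A-U)Y$. These are generators. Since $W=UY+X$ and $X$ has rank at most $k$, we have $\sigma_{k+1}(W)\le1$ when $m>k$. Let $W'$ be the singular value decomposition of $W$ truncated to $k$ terms, with singular values $\sigma_i\le\|A\|$ and left singular vectors $b_i$. Then $\|W-W'\|\le1$.

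We assign integer levels to the indices $i=1,\dots,k$, starting from $\ell_i(0)=0$. At stage $j=1,\dots,m$, the level of the index $i\equiv j\pmod k$ is raised to $\lceil j/(k-1)\rceil$, and the others are unchanged. The levels after stage $j\ge k$ were set at stages $j-k+1,\dots,j$, while for $j<k$ they are $0$ or $1$. In both cases
$$\ell_i(j)\in\{h_j,\,h_j+1\},\qquad h_j=\lceil j/(k-1)\rceil-1 .$$
Moreover $h_j\le h_m=q$.

Put $r=\alpha^{2/q}$ and $d_i(j)=\min\{1+\sigma_i^2,\ r^{\ell_i(j)}\}$. Define $W''$ by its columns
$$w''_j=\big(d_i(j)-d_i(j-1)\big)^{1/2}\,b_i,\qquad i\equiv j\pmod k .$$
The corresponding matrix $H''_j$ has eigenvalue $d_i(j)$ on $b_i$, and it is the identity on the orthogonal complement of $b_1,\dots,b_k$. As $r^q=\alpha^2\ge1+\sigma_i^2$, we have $d_i(m)=1+\sigma_i^2$. For $j\ge1$,
$$\lambda_1(H''_j)\;\lambda_1\big((H_j'')^{-1}H''_m\big)\le r^{h_j+1}\,r^{q-h_j}=\alpha^{2+2/q}, \tag{5}$$
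and for $j=0$ the left side is at most $\alpha^2$.

Since $W''W''^H=W'W'^H$, there is a unitary $m\times m$ matrix $\Omega$ with $W''=W'\Omega$. We take the generators $(U,X\Omega,Y\Omega)$, for which $W$ is replaced by $W\Omega$, and $\|W\Omega-W''\|\le1$.

If $\|J-J'\|\le1$, then $I+JJ^H\preceq 3I+2J'J'^H\preceq3(I+J'J'^H)$. Applying this to the first $j$ columns shows that the new generators satisfy $\frac13H_j''\preceq H_j\preceq3H_j''$ for every $j$. Then (5) gives $\Gamma^2\le27\,\alpha^{2+2/q}$. ∎

Theorems 2 and 3 give the upper bound.

**Corollary 1.** *With the generators of Theorem 3, every admissible run with $32\,c\,\omega\varepsilon\alpha\le1$ has backward error*
$$\|\Delta\|\le204\,c\,\omega\,\varepsilon\,\alpha^{1+1/q},$$
*whatever the shifts.*

## 5 The lower bound

We first show that, for any generators, some $H_j$ is unbalanced.

**Lemma 4.** *Let $2\le k\le m\le n$ and $q=\lfloor(m-1)/(k-1)\rfloor$. For all generators of width $m$ there is an index $j\ge1$ such that*
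$$\frac{\lambda_1(H_j)}{\lambda_k(H_j)}\ge\sigma_k(A)^{2/q}.$$

*Proof.* From $A(I-YY^H)=U(I-YY^H)$ we get
$$AA^H=WW^H+U(I-YY^H)U^H\preceq H_m ,$$
so $\lambda_k(H_m)\ge\sigma_k(A)^2$. Put $j_t=m-(q-t)(k-1)$ for $0\le t\le q$. Then $1\le j_0\le k-1$, and hence $\lambda_k(H_{j_0})=1$. The difference $H_{j_{t+1}}-H_{j_t}$ has rank at most $k-1$, so Weyl's inequality gives $\lambda_k(H_{j_{t+1}})\le\lambda_1(H_{j_t})$. Therefore
$$\sigma_k(A)^2\le\prod_{t=0}^{q-1}\frac{\lambda_k(H_{j_{t+1}})}{\lambda_k(H_{j_t})}\le\prod_{t=0}^{q-1}\frac{\lambda_1(H_{j_t})}{\lambda_k(H_{j_t})},$$
and one of the $q$ factors is at least $\sigma_k(A)^{2/q}$. ∎

The next lemma turns $H_j$ into a perturbation of $A$. We call $p$ *cyclic* if the rows $p^H,p^HA,\dots,p^HA^{n-1}$ are linearly independent. The vector $e_n$ is cyclic because $A$ is proper, and so the cyclic vectors are dense.

**Lemma 5.** *Let $p$ be a cyclic unit vector and $1\le j\le m$. There is a sequence of at most $n-1$ exact QR steps, with accumulated similarity $\bar P$, that has the following property. If afterwards the cosine of $G_n$ in each of the first $j$ chains is multiplied by $e^{\mathrm i\varepsilon}$, the encoded matrix becomes $\bar P^HA_\varepsilon\bar P$, where*
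$$A_\varepsilon=A+\mathrm i\varepsilon\big(pp^H-\Pi(H_j,p)\big)A+O(\varepsilon^2). \tag{6}$$
*The new encoded matrix is proper and nonsingular.*

*Proof.* Since $p$ is cyclic, there is a monic polynomial $\pi$ of degree at most $n-1$ such that $p^H\pi(A)$ is a nonzero multiple of $e_n^T$. The row space of $\pi(A)$ contains $e_n^T$ and is invariant under right multiplication by $A$. Hence $\pi(A)$ is nonsingular.

Take the roots of $\pi$ as shifts. None is an eigenvalue, so the iterate $\bar A=\bar P^HA\bar P$ is proper. Moreover $\bar P^H\pi(A)$ is upper triangular, so $(\bar Pe_n)^H\pi(A)$ is also a multiple of $e_n^T$. Thus $\bar Pe_n$ is a unimodular multiple of $p$.

Let $D=\operatorname{diag}(1,\dots,1,e^{\mathrm i\varepsilon})$, of order $n$. We have
$$\begin{bmatrix}e^{\mathrm i\varepsilon}c_n&-s_n\\s_n&e^{-\mathrm i\varepsilon}\bar c_n\end{bmatrix}=\begin{bmatrix}e^{\mathrm i\varepsilon}&\\&1\end{bmatrix}\begin{bmatrix}c_n&-s_n\\s_n&\bar c_n\end{bmatrix}\begin{bmatrix}1&\\&e^{-\mathrm i\varepsilon}\end{bmatrix},$$
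and $G_{n-1},\dots,G_1$ do not act on the coordinate $n+1$. So the perturbation changes a chain $\mathcal L$ into $(D\oplus1)\mathcal L(1\oplus D^H)$, and $C(\mathcal L)$ into $DC(\mathcal L)D^H$. If $K$ denotes the current value of $K_j$, the encoded matrix becomes
$$DKD^HK^{-1}\bar A=\bar A+\mathrm i\varepsilon\big(e_ne_n^T-Ke_ne_n^TK^{-1}\big)\bar A+O(\varepsilon^2).$$
It is proper and nonsingular, because $DKD^HK^{-1}$ is nonsingular and upper triangular.

Let $\kappa$ be the last diagonal entry of $K$. Then $e_n^TK^{-1}=e_n^T/\kappa$ and $K^He_n=\bar\kappa e_n$, which give $Ke_ne_n^TK^{-1}=\Pi(KK^H,e_n)$. Since $KK^H=\bar P^HH_j\bar P$, formula (6) follows. ∎

We apply this to normal matrices with $k$ eigenvalues of modulus $M>1$ and $n-k$ of modulus one. They are unitary plus rank $k$ and have norm $M$. When the eigenvalues are distinct, they have proper Hessenberg forms.

**Theorem 4.** *Let $2\le k\le m\le n$ and $q=\lfloor(m-1)/(k-1)\rfloor$. Let $A$ be a proper normal Hessenberg matrix with $k$ eigenvalues of modulus $M>1$ and $n-k$ of modulus one. Fix any generators of width $m$. For every sufficiently small $\varepsilon$ there are shifts and a run of at most $2n-2$ steps such that:*

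1. *the initial representation and all operations are exact, except that at one moment at most $m$ cosines are multiplied by $e^{\mathrm i\varepsilon}$;*
2. *the run ends with $Q$ exactly diagonal;*
3. *the accumulated similarity $P$ satisfies*
$$\operatorname{res}(P)\ge\varepsilon\Big(\tfrac15M^{1+1/q}-M\Big).$$

*Proof.* Take $j$ from Lemma 4 and write $H=H_j$ and $\lambda_i=\lambda_i(H)$. Then $\lambda_1/\lambda_k\ge M^{2/q}$. Let $S$ be a unitary matrix of eigenvectors of $A$, and let $\mathcal V$ be the span of the $k$ eigenvectors whose eigenvalues have modulus $M$. Consider the seminorm
$$\varphi(J)=\|\operatorname{off}(S^HJAS)\|_F .$$

Let $f_1,\dots,f_{k-1}$ be orthonormal eigenvectors of $H$ for $\lambda_1,\dots,\lambda_{k-1}$. Since $\dim\mathcal V=k$, there is a unit vector $z\in\mathcal V$ orthogonal to all of them. It satisfies $\|H^{1/2}z\|^2\le\lambda_k$. It is orthogonal to $f_1$ because $k\ge2$.

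The diagonal entries $t_i$ of $S^Hf_1z^HS$ satisfy $\sum t_i=0$ and $\sum|t_i|\le1$. Hence $|t_i|\le1/2$ and $\sum|t_i|^2\le1/2$. This matrix has Frobenius norm one, and right multiplication by $S^HAS$ scales each of its nonzero columns by a number of modulus $M$. Thus
$$\varphi(f_1z^H)\ge M/\sqrt2 .$$
Apply Lemma 3 with $f=f_1$ and $g=H^{1/2}z/\|H^{1/2}z\|$. We obtain a unit vector $p$ with
$$\varphi(\Pi(H,p))\ge\frac12\sqrt{\frac{\lambda_1}{\lambda_k}}\;\varphi(f_1z^H)\ge\frac{M^{1+1/q}}{2\sqrt2}.$$
One of the two strict triangles of $S^H\Pi(H,p)AS$ therefore has norm at least $M^{1+1/q}/4$. After reversing the order of the columns of $S$ if necessary, it is the lower one. By density we can replace $p$ with a cyclic unit vector such that
$$\|\operatorname{low}(S^H\Pi(H,p)AS)\|_F>\tfrac15M^{1+1/q}. \tag{7}$$

Perform the steps and the perturbation of Lemma 5. The eigenvalues of $A$ are simple, so for small $\varepsilon$ those of $A_\varepsilon$ inherit the order given by $S$. An exact QR step on a proper matrix, with an eigenvalue as shift, deflates that eigenvalue at the bottom and leaves a proper leading block. Hence $n-1$ further exact steps make the encoded matrix triangular, with the eigenvalues in this order. The two triangular factors of the encoded matrix are nonsingular, so $Q$ is then diagonal.

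Now $P^HA_\varepsilon P$ is upper triangular. Ordered Schur vectors for simple eigenvalues are unique up to phases, so $P\to S$ as $\varepsilon\to0$, up to column phases that do not affect the norms. Also $\operatorname{low}(P^HAP)=-\operatorname{low}(P^H(A_\varepsilon-A)P)$. From (6), (7) and $\|pp^HA\|_F\le M$ we conclude that
$$\lim_{\varepsilon\to0}\frac{\operatorname{res}(P)}{\varepsilon}=\big\|\operatorname{low}\big(S^H(pp^H-\Pi(H,p))AS\big)\big\|_F>\tfrac15M^{1+1/q}-M. \qquad∎$$

The run in Theorem 4 is admissible with $c=1$. Each perturbed cosine can be charged to the last turnover that produced it, or to the initial rounding, and no sine changes. So the exponent in Corollary 1 is optimal. It would remain optimal even if every sine and cosine were computed to full relative accuracy.

**Corollary 2.** *Let $A$ be as in Theorem 4. Suppose that some generators of width $m\ge k$ guarantee $\operatorname{res}(P)\le\gamma\varepsilon\|A\|$ for all small $\varepsilon$ and all completed admissible runs with $c=1$ and at most $2n-2$ steps. Then*
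$$m\ge1+(k-1)\,\frac{\log\|A\|}{\log(5\gamma+5)} .$$

*Proof.* Theorem 4 gives $M^{1/q}\le5\gamma+5$, and $m\ge1+q(k-1)$. ∎

**Remark 1.** Conversely, suppose that $m=1+(k-1)\lceil\log\alpha/\log n\rceil$ does not exceed $n$. Then $\alpha^{1/q}\le n$, and Corollary 1 gives an error $O(n\omega\varepsilon\alpha)$. In this range, the width needed for backward stability with a factor polynomial in $n$ is therefore of order $k(1+\log\alpha/\log n)$.

## 6 A floating point example

Theorem 4 chooses both the shifts and the rounding errors. We now show that for $k=m=2$ the quadratic error also occurs with ordinary rounding, and that it reaches the eigenvalues.

We use binary arithmetic with rounding to nearest and unit roundoff $\varepsilon$, without underflow or overflow. Let $n\ge3$, let $M$ be a power of two with $2^9\le M\le\varepsilon^{-1}/32$, and put $\tau_0=\varepsilon M^2/2$. Let $U$ be the cyclic shift, $Ue_i=e_{i+1}$ and $Ue_n=e_1$. For $\tau\in\{0,\tau_0,2\tau_0\}$ set
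$$Y=[e_2,\ e_1],\qquad X_\tau=\big[Me_1+e_2,\ \ (3M+\tau)e_1-(2M+1)e_2\big].$$
Then
$$A_\tau=U+X_\tau Y^H=\begin{bmatrix}3M+\tau&M&&&1\\-2M&1&&&\\&1&0&&\\&&\ddots&\ddots&\\&&&1&0\end{bmatrix}$$
is proper and nonsingular. The columns of $\hat X$ are
$$Me_1+e_2+e_3-e_{n+1}\qquad\text{and}\qquad(3M+\tau)e_1-2Me_2-e_{n+2}.$$
All these entries are machine numbers. Indeed $\tau\le M/32$, and $\tau_0$ is a multiple of the spacing $4\varepsilon M$ of the machine numbers in $[2M,4M)$.

We make three assumptions on the implementation.

- **(i)** $L$ and $T$ are computed by the Givens QR factorization of $\hat X$. The rotations of the first chain have relative errors at most $10^{-3}$, as the usual formulas ensure when $n\varepsilon$ is small. Then $Q,R,Z$ are computed from $L,\hat U,\hat Y$, as in [4, Section 5.1].
- **(ii)** The iteration, including its shifts and its deflation and stopping decisions, is a deterministic function of $L,Q,R,Z$ and of the diagonal of $T$. This is so when the required entries of the iterates are obtained from (2).
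- **(iii)** The computed eigenvalues are the first $n$ diagonal entries of the exact product (1) of the final stored factors, or the diagonal of the final encoded matrix. The final columns of $Z$ have norm at most $1.1$; in exact arithmetic their norm is one.

**Theorem 5.** *The rightmost eigenvalue $\lambda(\tau)$ of $A_\tau$ is real and simple, lies in $(1.9M,2.1M)$, and has absolute condition number at most $14$. Assume (i)–(iii), and let $\tilde\lambda(\tau)$ be the largest real part of a computed eigenvalue. For at least one of the three values of $\tau$,*
$$|\tilde\lambda(\tau)-\lambda(\tau)|\ge\varepsilon\|A_\tau\|^2/100,$$
*and the computed eigenvalues are not the spectrum of any matrix $A_\tau+E$ with $\|E\|<\varepsilon\|A_\tau\|^2/1400$.*

*Proof.* We show that two of the inputs receive identical rotations, and that their exact eigenvalues differ by more than their computed ones can.

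*The exact eigenvalue.* The characteristic polynomial is
$$\lambda^{n-2}\big[(\lambda-3M-\tau)(\lambda-1)+2M^2\big]+2M .$$
On $[1.9M,2.1M]$ its zeros are the solutions of $\psi(\lambda)=3M+\tau$, where
$$\psi(\lambda)=\lambda+\frac{2M^2}{\lambda-1}+\frac{2M}{\lambda^{n-2}(\lambda-1)} .$$
We have $\psi(1.9M)<3M$ and $\psi(2.1M)>3.05M$. On this interval $0<\psi'\le1-2/2.1^2<0.55$. So there is exactly one solution $\lambda(\tau)$, and
$$\lambda(\tau')-\lambda(\tau)\ge1.8\,(\tau'-\tau)\qquad\text{for }\tau<\tau'. \tag{8}$$

*Its conditioning.* The matrix $A_\tau$ is at distance $\sqrt2$ from $J\oplus0$, where
$$J=\begin{bmatrix}3M+\tau&M\\-2M&0\end{bmatrix}.$$
In particular $\|A_\tau\|^2\le(\|J\|_F+\sqrt2)^2\le15M^2$. The eigenvalues of $J$ satisfy $\mu_1\ge2M$ and $0<\mu_2\le M$. The eigenvectors $(\mu_i,-2M)^T$ form an acute angle of at least $\arctan(1/3)$. So the normalized eigenvector matrix of $J\oplus0$ has condition number at most $\cot(\frac12\arctan\frac13)<6.2$.

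By the Bauer–Fike theorem, for $\|E\|\le M/20$ the spectrum of $A_\tau+E$ lies in the discs of radius $0.33M$ centred at $\mu_1$, $\mu_2$ and $0$. The first disc lies strictly to the right of the others. It thus contains exactly one eigenvalue $\lambda_E$, which is analytic in $E$ and equals $\lambda(\tau)$ for $E=0$. Since $|\lambda_E-\lambda(\tau)|\le0.66M$, the Schwarz lemma applied along the complex multiples of $E$ gives
$$|\lambda_E-\lambda(\tau)|\le14\,\|E\|\qquad\text{for }\|E\|\le M/20. \tag{9}$$

*The computed representation.* The first chain depends only on the first column of $\hat X$, and hence not on $\tau$. Its rotations $G_n,\dots,G_3$ act on zero entries of the second column. The rotation $G_2$ is computed from entries of moduli about $1$ and $\sqrt2$. It puts in position $(2,2)$ a number $y$, independent of $\tau$, with $1.15M\le|y|\le1.16M$.

The rotation $G_1$ is computed from entries of moduli $M$ and about $\sqrt3$. So $0.998\le|c_1|\le1.001$ and $|s_1|\le1.74/M$. The new $(2,2)$ entry is the rounded value of
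$$\xi(\tau)=\operatorname{fl}(c_1y)-\operatorname{fl}\big(s_1(3M+\tau)\big).$$
The three numbers $\xi(\tau)$ have moduli in $[1.1M,1.2M]$, where consecutive machine numbers are $2\varepsilon M$ apart. They lie in an interval of length at most
$$2\tau_0|s_1|+11\varepsilon\le1.74\,\varepsilon M+11\varepsilon<2\varepsilon M .$$
They therefore round to at most two values, and two parameters $\tau<\tau'$ give the same one.

For these two inputs, the second column now agrees bit for bit below the first row. So they have the same second chain and the same diagonal of $T$. As $\hat U$ and $\hat Y$ do not depend on $\tau$, they also have the same $Q$, $R$ and $Z$. The only stored number that can differ is
$$t_{12}=\operatorname{fl}\big(\operatorname{fl}(c_1(3M+\tau))+\operatorname{fl}(s_1y)\big).$$
Its two values differ by at most $1.001(\tau'-\tau)+13\varepsilon M$. This is at most $1.06(\tau'-\tau)$, because $\varepsilon M\le\tau_0/256$.

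*The computed eigenvalues.* By (ii), the two runs end with the same $L,Q,R,Z$. The encoded matrices coincide. The products (1) differ by a rank one matrix of norm at most $1.1\cdot1.06\,(\tau'-\tau)$. In either case
$$|\tilde\lambda(\tau')-\tilde\lambda(\tau)|\le1.2\,(\tau'-\tau).$$
Comparison with (8) shows that, for one of the two inputs, which we now call $A_\tau$,
$$|\tilde\lambda(\tau)-\lambda(\tau)|\ge0.3\,\tau_0=0.15\,\varepsilon M^2\ge\varepsilon\|A_\tau\|^2/100 .$$

Suppose that the computed eigenvalues are the spectrum of $A_\tau+E$, with $\|E\|<\varepsilon\|A_\tau\|^2/1400$. Then $\|E\|\le M/20$ and $\tilde\lambda(\tau)=\operatorname{Re}\lambda_E$, which contradicts (9). ∎

**Remark 2.** In IEEE double precision one may take $n=3$ and $M=2^{48}$. For one of the three matrices, the dominant eigenvalue then has relative error larger than $2\cdot10^{-3}$. The backward error defined in [4, Section 6] compares the transformed input with the whole product of the computed factors, so it does not measure the lower triangle responsible for this loss.

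## 7 Conclusions

For corrections of rank $k\ge2$, the $LFR$ format trades cost against accuracy. With $O(nm)$ operations per step, the optimal exponent of $\|A\|$ in the worst-case backward error of the Schur form is $1+1/\lfloor(m-1)/(k-1)\rfloor$. At the minimal width the quadratic dependence cannot be removed by storing the correction explicitly, by changing the generators, or by computing the rotations to full relative accuracy. Graded redundant generators reduce it without changing the structure of the iteration.

Two questions remain open. Our upper bound starts from a correctly rounded representation, and we have not analysed how to obtain an equally good one in working precision. Also, in Theorem 4 the shifts are chosen after the generators. The theorem does not exclude that a fixed shift strategy, combined with randomly mixed generators, is stable with high probability.
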